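# NECESSARY AND SUFFICIENT CONDITIONS FOR EXCHANGEABLY WEIGHTED BOOTSTRAPS OF THE EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

We determine the exchangeable weights for which the bootstrap central limit theorem holds in probability over every Donsker class. They are also exactly the weights for which it holds almost surely over every Donsker class with square integrable envelope. For sparse weights we weaken the envelope condition. Within measurable classes, we determine the weights for which both halves of the Giné–Zinn theorems hold. These include the weights of Præstgaard and Wellner, for which this proves the converses conjectured by Wellner. As an application, let $m_n\to\infty$, $m_n\le n$, with $n/m_n$ comparable to a nondecreasing sequence. Then the $m_n$ out of $n$ bootstrap is almost surely consistent over a measurable class if and only if the class is Donsker and its centered envelope $F$ satisfies $\sum_nP(F>n/\sqrt{m_n})<\infty$.

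*AMS subject classifications.* Primary 60F17, 62E20; secondary 60B12.

*Key words and phrases.* Bootstrap, exchangeable weights, Donsker class, converse theorem, subsampling.

## 1. Introduction

This paper asks exactly when an exchangeably weighted bootstrap reproduces the limit law of the empirical process. Let $X_1,X_2,\dots$ be iid with law $P$, and put $\mathbb P_n=n^{-1}\sum_{j\le n}\delta_{X_j}$ and $\mathbb X_n=\sqrt n(\mathbb P_n-P)$. We index these by a class $\mathcal F\subset L_2(P)$ such that $\sup_f|f(x)-Pf|<\infty$ for each $x$. The measurable cover of this supremum is the *centered envelope* $F$. The class is *pre-Gaussian* if the $P$-Brownian bridge $G_P$ has a tight version in $l^\infty(\mathcal F)$, and *Donsker* if in addition $\mathbb X_n\Rightarrow G_P$.

Under measurability conditions, Giné and Zinn (1990) proved two equivalences for Efron's bootstrap. It is consistent in probability if and only if $\mathcal F$ is Donsker, and almost surely if and only if also $PF^2<\infty$.

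Now let $(W_{n1},\dots,W_{nn})$ be any exchangeable real random vector, independent of the data, with average $\bar W_n$. The weighted bootstrap process is

$$\hat{\mathbb X}_n=\sum_{j=1}^na_{nj}\delta_{X_j},\qquad a_{nj}=\frac{W_{nj}-\bar W_n}{\sqrt n}.\tag{1.1}$$

Write $\|Y\|_{2,1}=\int_0^\infty\Pr(|Y|>t)^{1/2}dt$. Præstgaard and Wellner (1993) proved the sufficiency half of both equivalences, with limit $cG_P$, for nonnegative weights with sum $n$ such that $\sum_ja_{nj}^2\to c^2>0$ in probability and

$$\sup_n\|W_{n1}\|_{2,1}<\infty,\qquad\lim_{\lambda\to\infty}\limsup_n\sup_{t\ge\lambda}t^2\Pr(W_{n1}\ge t)=0.\tag{1.2}$$

Van der Vaart and Wellner [(1996), Theorem 3.6.13] dropped the constraint on the sum and replaced (1.2) by

$$\sup_n\|W_{n1}-\bar W_n\|_{2,1}<\infty,\qquad E\max_j|a_{nj}|\to0.\tag{1.3}$$

Both results assume measurability, and both use a square integrable envelope for almost sure convergence. For iid multipliers, Ledoux and Talagrand (1986) showed that the $L_{2,1}$ condition cannot be weakened. Wellner (2001) proved the converse of the almost sure Glivenko–Cantelli theorem for exchangeable weights, and obtained partial results toward the conjectured converses of the Donsker theorems. Later work includes the multiplier inequality of Han and Wellner (2019) and the concentration inequalities of Maillard and Saumard (2026) for bounded classes. The almost sure effect of a small resample size was studied for real variables by Arcones and Giné (1989, 1991).

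We add three things. First, we give conditions on the weights that are necessary and sufficient for the conclusion of Præstgaard and Wellner to hold over all Donsker classes. Second, when $n^{-1}\sum_j|a_{nj}|=O_P(1/b_n)$ with $b_n/\sqrt n$ nondecreasing, we replace $PF^2<\infty$ by $\sum_nP(F>b_n)<\infty$. For measurable classes, and under a matching lower bound on the weights, this series condition is necessary. Third, we characterize the weights for which each Giné–Zinn equivalence holds over all measurable classes. The conjectured converses are true for the weights of Præstgaard and Wellner, but can fail under (1.3).

Our main tool, Lemma 4.3, is an almost sure bound for Rademacher averages over subsamples of all sizes at once. Its proof develops the isoperimetric approach to almost sure limit theorems of Ledoux and Talagrand [(1991), Chapters 7 and 10]; see also Van der Vaart and Wellner [(1996), Section 2.9]. For finite-dimensional convergence we follow Mason and Newton (1992) in using rank statistics. The converses use the contraction principle conditionally on the weights, and Lévy's reflection argument applied to conditional tail probabilities.

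The $X_j$ are the coordinates of a product space with points $\omega$, and the weights are defined on a further factor. Integration over the weights alone is denoted by $E_W$ and $\Pr_W$. Stars denote outer expectations and measurable covers. Put $Z_j=\delta_{X_j}-P$, so that $\hat{\mathbb X}_n=\sum_ja_{nj}Z_j$. With $\rho^2(f,g)=\operatorname{Var}_P(f-g)$, let

$$\|z\|_{\mathcal F}=\sup_f|z(f)|,\qquad\|z\|_\delta=\sup\{|z(f)-z(g)|:\rho(f,g)<\delta\}.$$

We call $\mathcal F$ *measurable* if these seminorms of $\sum_{j\le n}w_jZ_j$ are completion measurable for all $n$, $w\in\mathbb R^n$ and $\delta>0$. By continuity in $w$ they are then jointly measurable in $(w,\omega)$. Countable classes and image admissible Suslin classes are measurable. We assume measurability only where we say so.

## 2. Main results

The results stated here are proved in Section 5. Fix $c>0$ and an array $\mathbf W$ of real weights with exchangeable rows. Let

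$$D_n=\sup_H|E_WH(\hat{\mathbb X}_n)-EH(cG_P)|,$$

where $H$ runs over the functions on $l^\infty(\mathcal F)$ that are bounded by 1 and have Lipschitz constant at most 1. The bootstrap is *consistent in probability*, or *almost surely*, over $\mathcal F$ if $\mathcal F$ is pre-Gaussian and $D_n^*\to0$ in that sense.

For $a\in\mathbb R^n$, let $\|a\|_p$ be the $l^p$ norm. Let $|a|_{(k)}$ be the $k$th largest of the $|a_j|$, with $|a|_{(k)}=0$ for $k>n$. Define

$$N_a(t)=\#\{j:|a_j|>t\},\qquad\Lambda(a)=\int_0^\infty\sqrt{N_a(t)}\,dt=\sum_k(\sqrt k-\sqrt{k-1})|a|_{(k)}.$$

Our basic conditions on $a_n=(a_{n1},\dots,a_{nn})$ are:

**W1.** $\|a_n\|_2\to c$ in probability.

**W2.** $\|a_n\|_\infty\to0$ in probability.

**W3.** $\Lambda(a_n)$ is bounded in probability.

A *scale* is a positive sequence $b=(b_n)$ with $b_n/\sqrt n$ nondecreasing. The next two conditions say that $|a_{n1}|$ has order at most $1/b_n$, and sufficiently often at least $1/b_n$.

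**U($b$).** $b_n\|a_n\|_1/n$ is bounded in probability.

**L($b$).** There is $\alpha\in(0,1)$ such that, for every large $k$, some $n\in[k,k/\alpha]$ satisfies $\Pr(b_n|a_{n1}|>\alpha)>\alpha$.

**THEOREM 2.1.** *Let $\mathbf W$ satisfy W1–W3, and let $\mathcal F$ be Donsker.*

*(i) The bootstrap is consistent in probability over $\mathcal F$.*

*(ii) It is consistent almost surely if, for some scale $b$, condition U($b$) holds and*

$$\sum_{n=1}^\infty P(F>b_n)<\infty.\tag{2.4}$$

*In particular, it is consistent almost surely if $PF^2<\infty$.*

The last assertion is the case $b_n=\sqrt n$, for which U($b$) follows from W1 by the Cauchy–Schwarz inequality. That case and part (i) are modest extensions of the known theorems. Their interest is that the conditions on the weights are now necessary, even for classes of sets.

**THEOREM 2.2.** *Let $P$ be uniform on $[0,1]$. Suppose that the bootstrap is consistent in probability over every countable Donsker class of indicators of finite unions of intervals. Then $\mathbf W$ satisfies W1–W3.*

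To recover properties of $\mathcal F$ from the bootstrap, the weights must not skip long ranges of sample sizes. The two conditions that matter are:

**W4.** There is $\alpha>0$ such that, for every large $k$, some $n\ge k$ satisfies $\Pr(\sqrt k\,|a_n|_{(k)}>\alpha)>\alpha$.

**W5.** Condition L($b$) holds with $b_n=\sqrt n$.

**THEOREM 2.3.** *Let $\mathcal F$ be measurable.*

*(i) If W4 holds and the bootstrap is consistent in probability over $\mathcal F$, then $\mathcal F$ is Donsker.*

*(ii) If L($b$) holds for a scale $b$ and the bootstrap is consistent almost surely over $\mathcal F$, then (2.4) holds.*

**THEOREM 2.4.** *(i) The equivalence*

$$\text{consistency in probability over }\mathcal F\iff\mathcal F\text{ is Donsker}\tag{2.5}$$

*holds for all $P$ and all measurable $\mathcal F$ if and only if $\mathbf W$ satisfies W1–W4.*

*(ii) The equivalence*

$$\text{almost sure consistency over }\mathcal F\iff\mathcal F\text{ is Donsker and }PF^2<\infty\tag{2.6}$$

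*holds for all $P$ and all measurable $\mathcal F$ if and only if $\mathbf W$ satisfies W1–W3 and W5.*

**COROLLARY 2.1.** *Let the weights be nonnegative with sum $n$, and assume W1 and (1.2). Then (2.5) and (2.6) hold for every measurable $\mathcal F$.*

The second corollary concerns the process $\sqrt{m_n}(\hat{\mathbb P}_{m_n,n}-\mathbb P_n)$, where $\hat{\mathbb P}_{m,n}$ is the empirical measure of $m$ independent draws from $\mathbb P_n$. Here $c=1$.

**COROLLARY 2.2.** *Let $m_n\le n$ and $m_n\to\infty$. Suppose that $n/m_n$ lies between two positive multiples of a nondecreasing sequence.*

*(i) The $m_n$ out of $n$ bootstrap is consistent almost surely over a measurable class $\mathcal F$ if and only if $\mathcal F$ is Donsker and $\sum_nP(F>n/\sqrt{m_n})<\infty$.*

*(ii) It is consistent almost surely over every Donsker class, for every $P$, if and only if $\sum_nm_n/n^2<\infty$.*

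*If $m_n\le n/2$ for $n\ge2$, the same holds for subsampling and for the delete-$m_n$ jackknife, normalized as in Example 3.3.*

**REMARK 2.1.** Under W1 and W2 it is enough in Theorem 2.3 to assume convergence to some tight limit, since Lemma 4.4 identifies that limit as $cG_P$. We do not determine the exact envelope condition for arrays such that no scale satisfies both U($b$) and L($b$).

## 3. Examples

The claims made about Examples 3.1–3.3 are checked at the end of Section 5.

**EXAMPLE 3.1** (The weights of Præstgaard and Wellner). The weights in Corollary 2.1 satisfy W1–W5. Both Giné–Zinn equivalences therefore hold, over measurable classes, for the schemes that Præstgaard and Wellner [(1993), Section 3] show to satisfy their conditions. Among these are the Bayesian, double, hypergeometric and Pólya–Eggenberger bootstraps.

For sparse weights the following criterion is convenient.

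**LEMMA 3.1.** *Assume W1, and suppose that for some positive $m_n\to\infty$,*

$$\|a_n\|_1=O_P(\sqrt{m_n}),\qquad\|a_n\|_4^4=O_P(1/m_n).\tag{3.7}$$

*Then W2 and W3 hold. If also $C=\sup_nm_{n+1}/m_n<\infty$, then W4 holds.*

**PROOF OF LEMMA 3.1.** W2 is immediate. Since $N_a(t)\le\min(\|a\|_1/t,\|a\|_4^4/t^4)$, we have $\Lambda(a)\le2(\tau\|a\|_1)^{1/2}+\|a\|_4^2/\tau$ for each $\tau>0$. Taking $\tau=m_n^{-1/2}$ gives W3.

Choose $M$ so that, for all large $n$, with probability greater than $1/2$,

$$\|a_n\|_1\le M\sqrt{m_n},\qquad\|a_n\|_4^2\le M/\sqrt{m_n},\qquad\|a_n\|_2^2\ge c^2/2.$$

Put $\beta=c^4/(16M^2)$. On this event, the inequality $\|a\|_2^2\le\sqrt k\|a\|_4^2+|a|_{(k)}\|a\|_1$ gives $|a_n|_{(k)}\ge(\beta/m_n)^{1/2}$ whenever $k\le\beta m_n$. In particular such $k$ are at most $n$. For large $k$, take the first $n$ with $\beta m_n\ge k$. Then $n$ is large and $\beta m_n\le Ck$, so $\sqrt k|a_n|_{(k)}\ge\beta/\sqrt C$ with probability greater than $1/2$. $\square$

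**EXAMPLE 3.2** (The $m$ out of $n$ bootstrap). Here $a_{nj}=m^{-1/2}(M_{nj}-m/n)$, where $m=m_n\le n$ and $(M_{nj})_j$ is multinomial with $m$ trials and equal cell probabilities. If $m_n\to\infty$, then W1 and (3.7) hold with $c=1$. Under the hypotheses of Corollary 2.2 there is a scale $b_n\asymp n/\sqrt{m_n}$, and W4, U($b$) and L($b$) hold. Table 1 lists the resulting envelope conditions.

**TABLE 1.** *Necessary and sufficient condition for almost sure consistency over a measurable Donsker class*

| Order of $m_n$ | Condition |
|---|---|
| $n$ | $PF^2<\infty$ |
| $n/(\log n)^\beta$, $0<\beta\le1$ | $P[F^2/\log^\beta(e+F)]<\infty$ |
| $n/(\log n)^\beta$, $\beta>1$, or $n^\gamma$, $0<\gamma<1$ | none |

**EXAMPLE 3.3** (Subsampling and the jackknife). For $n\ge2$, let $J$ be a uniformly chosen subset of $\{1,\dots,n\}$ of size $m=m_n\le n/2$, and put

$$a_{nj}=\frac{1\{j\in J\}-m/n}{\sqrt{m(1-m/n)}}.$$

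This is subsampling. The delete-$m$ jackknife has weights $-a_n$. All the assertions of Example 3.2 hold for both schemes.

If $m_n\to\infty$, the nonnegative weights $W_{nj}=\sqrt n\,1\{j\in J\}/\sqrt{m(1-m/n)}$ satisfy (1.3). If $m_n$ is the largest factorial not exceeding $\sqrt n$, then W4 and W5 both fail. By Theorem 2.4, neither (2.5) nor (2.6) follows from W1 and (1.3).

**EXAMPLE 3.4** (A Donsker class with prescribed envelope). Let $P$ be uniform on $[0,1]$, and let $g\ge0$ be a finite Borel function with $t^2P(g>t)\to0$. Put $\mathcal F_g=\{g1_{\{x\}}:x\in[0,1]\}$. Then $F=g$, $\rho\equiv0$ and $G_P=0$. Almost surely the $X_j$ are distinct, and then

$$\Big\|\sum_jw_jZ_j\Big\|_{\mathcal F_g}=\max_j|w_j|g(X_j),$$

while $\|\sum_jw_jZ_j\|_\delta$ is the diameter of $\{0,w_1g(X_1),\dots,w_ng(X_n)\}$. Thus $\mathcal F_g$ is measurable. It is Donsker because $\Pr(\|\mathbb X_n\|_{\mathcal F_g}>\varepsilon)\le nP(g>\varepsilon\sqrt n)\to0$.

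## 4. Tools and technical results

We use the following isoperimetric inequality of Talagrand [(1995), Theorem 3.1.1]. For the formulation with outer probability, see Van der Vaart and Wellner [(1996), Appendix A.4].

**THEOREM 4.1** (Talagrand's inequality). *For a measurable set $A$ in the $n$-fold product of the sample space, let*

$$d(x,A)=\min_{y,y'\in A}\#\{i:x_i\notin\{y_i,y_i'\}\}.$$

*Then $(P^n)^*\{x:d(x,A)\ge l\}\le2^{-l}P^n(A)^{-2}$.*

We also use the following facts, which require no measurability [Van der Vaart and Wellner (1996), Corollaries 2.3.12 and 2.3.13]. A class is Donsker if and only if it is totally bounded for $\rho$ and $\lim_{\delta\downarrow0}\limsup_k\Pr^*(\|\mathbb X_k\|_\delta>t)=0$ for all $t>0$. In that case

$$\mu(\delta):=\limsup_kE^*\|\mathbb X_k\|_\delta\to0\quad(\delta\downarrow0),\qquad t^2P(F>t)\to0\quad(t\to\infty).\tag{4.8}$$

Note also that (2.4) is unaffected when the scale is multiplied by a constant. Indeed, $b_{qi}\ge\sqrt q\,b_i$ for each positive integer $q$, so

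$$\sum_{n\ge q}P(F>b_n)\le q\sum_iP(F>b_{qi})\le q\sum_iP(F>\sqrt q\,b_i).\tag{4.9}$$

Below, $R$ is a uniform random permutation of $\{1,\dots,n\}$ and the $\varepsilon_j$ are Rademacher variables. They are independent of each other and of everything else.

The first lemma compares permutations with random signs by a pairing argument. For comparisons of this kind see Tolstikhin, Zhivotovskiy and Blanchard (2015). Its last step is the decomposition behind the Pisier–Fernique multiplier inequality, as used in Præstgaard and Wellner [(1993), Lemma 4.1] and Han and Wellner (2019).

**LEMMA 4.1.** *Let $z_1,\dots,z_n$ be elements of a seminormed space, and put $V_k=E\|\sum_{j\le k}\varepsilon_jz_{R(j)}\|$, with $V_0=0$. If $\sum_ja_j=0$, then*

$$E\Big\|\sum_ja_jz_{R(j)}\Big\|\le4\int_0^\infty V_{N_a(t)}\,dt.$$

**PROOF OF LEMMA 4.1.** Let $\sigma$ be independent of $R$ and uniform among the products of $\lfloor n/2\rfloor$ disjoint transpositions. Then $Ea_{\sigma(j)}$ equals $-a_j/(n-1)$ for even $n$ and $0$ for odd $n$. Thus $E(a_j-a_{\sigma(j)})=\kappa a_j$, where $\kappa\ge1$ does not depend on $j$. Jensen's inequality gives

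$$E\Big\|\sum_ja_jz_{R(j)}\Big\|\le E\Big\|\sum_j(a_j-a_{\sigma(j)})z_{R(j)}\Big\|.$$

Fix $\sigma$, and let $J$ contain one index from each transposition. The last sum equals

$$\sum_{j\in J}(a_j-a_{\sigma(j)})(z_{R(j)}-z_{R(\sigma(j))}).$$

Composing $R$ with some of these transpositions preserves its law and changes the signs of the corresponding terms. We may therefore insert factors $\varepsilon_j$.

Expanding the products gives four sums. Each has the law of $\sum_{j\in I}\varepsilon_j|a_j|z_{R(j)}$, with $I=J$ or $I=\sigma(J)$. By Jensen's inequality, its expected norm is at most $E\|\sum_{j\le n}\varepsilon_j|a_j|z_{R(j)}\|$. Now write $|a_j|=\int_0^\infty1\{|a_j|>t\}dt$ and apply the triangle inequality. $\square$

The next lemma shows that a slowly growing number of extreme observations is negligible on the scale $b$.

**LEMMA 4.2.** *Let $F\ge1$ satisfy (2.4) for a scale $b$, and suppose that $P(F>t)\le C_0/t^2$ for all $t>0$. Put $B_r=b_{2^{r-1}}$ for $r\ge1$. Let $S_r(l)$ be the sum of the $l$ largest of $F(X_1),\dots,F(X_{2^r})$, or of all of them if $l>2^r$. There are positive integers $l_r$ such that*

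$$\sum_r2^{-l_r}<\infty,\qquad B_r\le(3C_02^r)^{1/2}2^{l_r/4},\qquad S_r(l_r)/B_r\to0\quad\text{a.s.}$$

**PROOF OF LEMMA 4.2.** Put $\gamma_r=2^rP[(1\wedge(F/B_r))^3]>0$. We have $B_{r+1}\ge\sqrt2B_r$, and $\sum_r2^rP(F>B_r)<\infty$ by Cauchy condensation. If $j=j(x)$ is the number of $r$ with $B_r<F(x)$, then

$$\sum_r2^r\Big(1\wedge\frac{F(x)}{B_r}\Big)^3\le\sum_{r\le j}2^r+\sum_{r>j}2^r2^{-3(r-j-1)/2}\le9\cdot2^j.$$

Since $\int2^jdP\le1+\sum_r2^rP(F>B_r)$, it follows that $\sum_r\gamma_r<\infty$. Moreover,

$$\gamma_r=2^r\int_0^13u^2P(F>uB_r)\,du\le3C_02^r/B_r^2.$$

Let $l_r$ be the least positive integer with $2^{-l_r}\le\gamma_r^2$. The first two assertions follow.

For the third, let $F_{(1)}\ge F_{(2)}$ be the two largest of the $2^r$ values. Then $S_r(l_r)\le F_{(1)}+l_rF_{(2)}$. For $0<\varepsilon<1$, Markov's inequality and a union bound over indices and over pairs give

$$\Pr(F_{(1)}>\varepsilon B_r)\le\gamma_r/\varepsilon^3,\qquad\Pr(l_rF_{(2)}>\varepsilon B_r)\le(\gamma_rl_r^3/\varepsilon^3)^2.$$

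Both bounds are summable, because $\gamma_rl_r^6$ is bounded. Apply the Borel–Cantelli lemma. $\square$

Let $\mathcal F$ be Donsker, and fix $\delta>0$ and $\theta>\mu(\delta)$. We have $\|Z_j\|_\delta\le2F(X_j)$, and $PF<\infty$ by (4.8). Hence there is a finite $K$ with $E^*\|\sum_{j\le k}Z_j\|_\delta\le\theta\sqrt k+K$ for all $k\ge0$. If a fixed vector $\zeta$ has $k$ entries equal to $\pm1$ and the rest zero, then separating the two signs gives

$$E^*\Big\|\sum_j\zeta_jZ_j\Big\|_\delta\le2\theta\sqrt k+2K.\tag{4.10}$$

Define

$$V_{n,k}=E_{\varepsilon,R}\Big\|\sum_{j\le k}\varepsilon_jZ_{R(j)}\Big\|_\delta,\qquad0\le k\le n.$$

By Jensen's inequality, $V_{n,k}$ is nondecreasing in $k$. It is a finite average of seminorms of the form in (4.10), so $E^*V_{n,k}\le2\theta\sqrt k+2K$. The following is an almost sure counterpart of this bound.

**LEMMA 4.3.** *Let $\mathcal F$, $\delta$, $\theta$ and $K$ be as above, and assume (2.4) for a scale $b$. There are measurable $\eta_n\in[0,\infty]$ with $\eta_n\to0$ a.s. such that*

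$$V_{n,k}\le72\theta\sqrt k+16K+\eta_n\frac{kb_n}{n}\qquad\text{for all }1\le k\le n.$$

**PROOF OF LEMMA 4.3.** Replace $F$ by $F\vee1$. By (4.8), Lemma 4.2 applies. Put $\xi_r=S_r(l_r)/B_r$.

Fix $r$. For an integer $s\ge0$, put $p=2^{-s}$ and let $\zeta_i$ be iid with $\Pr(\zeta_i=1)=\Pr(\zeta_i=-1)=p/2$ and $\Pr(\zeta_i=0)=1-p$. Define

$$h_s(x)=E_\zeta\Big\|\sum_{i\le2^r}\zeta_i(\delta_{x_i}-P)\Big\|_\delta.$$

By (4.10) and concavity of the square root, $E^*h_s\le2\theta\sqrt{2^rp}+2K$. The measurable set $A_s=\{h_s^*\le4\theta\sqrt{2^rp}+4K\}$ therefore has probability at least $1/2$.

Write $X=(X_1,\dots,X_{2^r})$. By Theorem 4.1 there is a measurable event $E_r$ with $\Pr(E_r)\le\sum_s4\cdot2^{-l_r-s}=8\cdot2^{-l_r}$, outside which $d(X,A_s)\le l_r+s$ for every $s$.

Outside $E_r$, for each $s$ there are thus $y,y'\in A_s$ and a partition of the indices into three sets. On the first $X_i=y_i$, on the second $X_i=y_i'$, and the third has at most $l_r+s$ elements. Deleting terms from the sum that defines $h_s$ cannot increase its expected norm. Hence

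$$h_s(X)\le h_s(y)+h_s(y')+2pS_r(l_r+s)\le8\theta\sqrt{2^rp}+8K+2\xi_r(1+s/l_r)pB_r,$$

where we used $S_r(l+s)\le(1+s/l)S_r(l)$.

If $s\le l_r$, then $(1+s/l_r)pB_r\le2pB_r$. If $s>l_r$, the bound on $B_r$ in Lemma 4.2 gives

$$(1+s/l_r)pB_r\le\sqrt{3C_0}\,(1+s)2^{-s/4}\sqrt{2^rp}\le3\sqrt{3C_0}\sqrt{2^rp}.$$

Let $\Omega_r=E_r^c\cap\{6\sqrt{3C_0}\,\xi_r\le\theta\}$. Almost surely $\Omega_r$ occurs for all large $r$, and on it

$$h_s(X)\le9\theta\sqrt{2^rp}+8K+4\xi_rpB_r\qquad\text{for all }s\ge0.\tag{4.11}$$

Now let $2^{r-1}<n\le2^r$ and $1\le k\le n$. Take the smallest $p=2^{-s}$ with $p\ge1\wedge(4k/n)$. Then $p\le8k/n$, $2^rp\le16k$ and $B_r\le b_n$.

Let $\nu$ be the number of nonzero $\zeta_i$ with $i\le n$. If $p=1$, then $\nu=n\ge k$. Otherwise $np\ge4k$, and Chebyshev's inequality gives $\Pr(\nu<k)\le16/(9np)<1/2$. In either case,

$$h_s(X)\ge E_\zeta\Big\|\sum_{i\le n}\zeta_iZ_i\Big\|_\delta=E_\zeta V_{n,\nu}\ge\tfrac12V_{n,k}.$$

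The lemma follows from (4.11), with $\eta_n=64\xi_r$ on $\Omega_r$, $\eta_n=\infty$ elsewhere, and $\eta_1=\infty$. $\square$

The finite-dimensional result is a version of one in Mason and Newton (1992). We include the proof because we assume no moments of the weights.

**LEMMA 4.4.** *Assume W1 and W2, and let $f_1,\dots,f_d\in L_2(P)$. For almost every $\omega$, the conditional law of $(\hat{\mathbb X}_n(f_i))_{i\le d}$ converges to the law of $(cG_P(f_i))_{i\le d}$.*

**PROOF OF LEMMA 4.4.** Put $v=(f_1,\dots,f_d)$. Fix $\omega$ at which the strong law holds for the first and second moments of $v$, and for $|v|^21\{|v|>M\}$ for every integer $M$. By the Cramér–Wold device it suffices to treat a linear combination $g$ of the $f_i$. With $x_{ni}=g(X_i)-\mathbb P_ng$ and $\sigma^2=\operatorname{Var}_Pg$,

$$\frac1n\sum_ix_{ni}^2\to\sigma^2,\qquad\lim_{M\to\infty}\limsup_n\frac1n\sum_ix_{ni}^21\{|x_{ni}|>M\}=0.\tag{4.12}$$

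By exchangeability, $\hat{\mathbb X}_n(g)$ has the conditional law of $\sum_ja_{nj}x_{nR(j)}$. Every subsequence has a further subsequence along which W1 and W2 hold almost surely. Conditioning on the weights, we may therefore take the $a_n$ nonrandom. The sum then has mean 0 and variance $\|a_n\|_2^2\sum_ix_{ni}^2/(n-1)\to c^2\sigma^2$. This settles the case $\sigma=0$.

For $\sigma>0$, Theorem 4.1 of Hájek (1961) gives asymptotic normality provided that $\|a_n\|_\infty\to0$, $\max_i|x_{ni}|=o(\sqrt n)$, and

$$\frac1n\sum_{i,j}a_{nj}^2x_{ni}^21\{|a_{nj}x_{ni}|>\varepsilon\}\to0\qquad\text{for all }\varepsilon>0.$$

The last expression is at most $\|a_n\|_2^2\,n^{-1}\sum_ix_{ni}^21\{|x_{ni}|>\varepsilon/\|a_n\|_\infty\}$. So all three requirements follow from W1, W2 and (4.12). $\square$

The last lemma constructs finite classes of sets that detect $\Lambda(a)$ although their empirical processes are uniformly small. It plays the role of the Banach space construction of Ledoux and Talagrand (1986) for iid multipliers.

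**LEMMA 4.5.** *Let $P$ be uniform on $[0,1]$, let $l,n\ge1$ be integers, and put $\beta=2^{-l}$. There is a finite class $\mathcal C$ of finite unions of intervals such that $\sup_mE\|\mathbb X_m\|_{\mathcal C}\le5\beta$ and, for every $a\in\mathbb R^n$,*

$$\Pr\Big(\Big\|\sum_ja_j\delta_{X_j}\Big\|_{\mathcal C}\ge\frac{\beta\Lambda(a)}8-\frac{\|a\|_\infty}4\Big)\ge\frac14.$$

**PROOF OF LEMMA 4.5.** For $l\le s\le l+n$, choose disjoint intervals $A_s$ of length $p_s=\beta2^{-s}$. Put $k_s=\beta2^s$, which is a positive integer, and $\kappa=\sum_sk_s$. Divide each $A_s$ into $M$ equal cells. Let $\mathcal C$ consist of the unions of cells that use at most $k_s$ cells of $A_s$ for each $s$. We show that every sufficiently large $M$ works.

A binomial$(m,q)$ variable has fourth central moment at most $mq+3m^2q^2$. Hence

$$E\|\mathbb X_m\|_{\mathcal C}\le\kappa\Big(\sum_{\text{cells }I}E\,\mathbb X_m(I)^4\Big)^{1/4}\le\kappa\Big(\frac1m+\frac3M\Big)^{1/4}.$$

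Choose $m_0$ so that this is at most $5\beta$ whenever $m,M\ge m_0$.

Next fix $m<m_0$ and let $M\to\infty$. Then $\max_{C\in\mathcal C}P(C)\to0$, and the probability that two of $X_1,\dots,X_m$ share a cell tends to 0. When no cell is shared, a member of $\mathcal C$ contains at most $k_s$ of the observations in $A_s$. Therefore

$$\limsup_{M\to\infty}E\|\mathbb X_m\|_{\mathcal C}\le\frac1{\sqrt m}\sum_s(mp_s\wedge k_s)=\beta\sum_s\Big(\frac{\sqrt m}{2^s}\wedge\frac{2^s}{\sqrt m}\Big)\le4\beta.$$

This proves the first assertion for large $M$. Take $M$ also so large that, with probability at least $11/12$, no two of $X_1,\dots,X_n$ share a cell.

Since $\Lambda(a)\le\Lambda(a^+)+\Lambda(a^-)$, we may change the sign of $a$ so that $\Lambda(a^+)\ge\Lambda(a)/2$. We may also assume $a_1\ge\dots\ge a_n$. Put $u_j=a_j^+$ for $j\le n$ and $u_j=0$ for $j>n$. Let $\nu_s=\#\{j\le4^s:X_j\in A_s\}$, and set

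$$T=\sum_su_{4^s}(\nu_s\wedge k_s),\qquad\tau=\sum_su_{4^s}k_s.$$

For each $s$ with $u_{4^s}>0$, select $\nu_s\wedge k_s$ of the observations counted by $\nu_s$. Let $C\in\mathcal C$ be the union of their cells. If no cell is shared, then $\sum_ja_j1_C(X_j)\ge T$.

The variable $\nu_s$ is binomial with mean $k_s\ge1$, so

$$E(\nu_s\wedge k_s)=k_s-\tfrac12E|\nu_s-k_s|\ge k_s-\tfrac12\sqrt{k_s}\ge k_s/2.$$

Thus $0\le T\le\tau$ and $ET\ge\tau/2$, which gives $\Pr(T\ge\tau/4)\ge1/3$. Finally,

$$\Lambda(a^+)=\sum_j(\sqrt j-\sqrt{j-1})u_j\le2^lu_1+\sum_{s\ge l}2^su_{4^s}=(u_1+\tau)/\beta.$$

Hence $\tau\ge\beta\Lambda(a)/2-\|a\|_\infty$. Since $1/3-1/12=1/4$, the second assertion follows. $\square$

## 5. Proofs for Sections 2 and 3

**PROOF OF THEOREM 2.1.** Fix a small $\delta>0$ and $\theta>\mu(\delta)$. Choose a map $\pi$ from $\mathcal F$ to a finite subset of $\mathcal F$ with $\rho(f,\pi f)<\delta$. Comparing each process $z$ with $z\circ\pi$ gives

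$$D_n\le2\Delta_n+D_n'+2E(1\wedge c\|G_P\|_\delta),\qquad\Delta_n=E_W(1\wedge\|\hat{\mathbb X}_n\|_\delta).\tag{5.13}$$

Here $D_n'$ is the bounded Lipschitz distance for the finite class $\pi\mathcal F$. It is measurable, and it tends to 0 almost surely by Lemma 4.4. The last term of (5.13) tends to 0 with $\delta$, because $G_P$ has $\rho$-uniformly continuous paths.

For fixed $\omega$, $\hat{\mathbb X}_n$ has the law of $\sum_ja_{nj}Z_{R(j)}$. Condition on the weights and apply Jensen's inequality and Lemma 4.1. This yields

$$\Delta_n\le E_W\Big[1\wedge4\int_0^\infty V_{n,N_{a_n}(t)}\,dt\Big].\tag{5.14}$$

The integrand vanishes for $t\ge\|a_n\|_\infty$. Put $\psi(u)=\sup_nE[1\wedge u\Lambda(a_n)]$. By W3, $\psi(u)\to0$ as $u\downarrow0$.

(i) Replace each $V_{n,k}$ in (5.14) by its measurable cover. By Fubini's theorem, Jensen's inequality and (4.10),

$$E^*\Delta_n\le\psi(8\theta)+E(1\wedge8K\|a_n\|_\infty).$$

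The second term tends to 0 by W2. In (5.13), take outer expectations and let $n\to\infty$. Then let $\delta$ and $\theta$ tend to 0, as (4.8) permits. This gives $ED_n^*\to0$.

(ii) Insert Lemma 4.3 in (5.14), and use $\int_0^\infty N_a(t)dt=\|a\|_1$. We obtain

$$\Delta_n\le\psi(288\theta)+E(1\wedge64K\|a_n\|_\infty)+E_W\Big(1\wedge4\eta_n\frac{b_n\|a_n\|_1}{n}\Big).$$

The right side is measurable in $\omega$. Its second term tends to 0 by W2. Its third tends to 0 almost surely, by U($b$) and because $\eta_n\to0$. Hence

$$\limsup_nD_n^*\le2\psi(288\theta)+2E(1\wedge c\|G_P\|_\delta)\quad\text{a.s.}$$

Let $\delta$ and $\theta$ tend to 0 along a sequence. $\square$

In the next two proofs we use a consequence of Fubini's theorem. If the bootstrap is consistent in probability over a measurable class, then $\|\hat{\mathbb X}_n\|_{\mathcal F}$, $\|\hat{\mathbb X}_n\|_\delta$ and the finite-dimensional marginals converge in law *unconditionally* to those of $cG_P$.

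**PROOF OF THEOREM 2.2.** Put $T_n(g)=\sum_ja_{nj}g(X_j)$. Applying the hypothesis to finite classes of intervals shows that, for every step function $g$,

$$T_n(g)\Rightarrow N(0,c^2\operatorname{Var}_Pg).\tag{5.15}$$

Let $g_0$ equal $1$ on $[0,1/2]$ and $-1$ elsewhere. Given $a_n$, the variable $T_n(g_0)$ is a Rademacher sum. By the Paley–Zygmund inequality, $|T_n(g_0)|\ge\|a_n\|_2/2$ with conditional probability at least $3/16$. So $\|a_n\|_2$ is bounded in probability.

Since $E[T_n(g-g')^2\mid a_n]=\|a_n\|_2^2\operatorname{Var}_P(g-g')$, approximation extends (5.15) to every $g\in L_2(P)$. Take for $g$ the standard normal quantile function. Then $E\exp(-t^2\|a_n\|_2^2/2)\to\exp(-t^2c^2/2)$ for all $t$. The continuity theorem for Laplace transforms gives W1.

Let $I_n=1\{\|a_n\|_2\le2c\}$. The variables $I_nT_n(g_0)$ converge in law to $N(0,c^2)$, and their sixth moments are bounded by Khinchine's inequality. Their fourth moments therefore converge:

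$$E\big[I_n(3\|a_n\|_2^4-2\|a_n\|_4^4)\big]\to3c^4.$$

With W1 this gives $E[I_n\|a_n\|_4^4]\to0$, and W2 follows.

Suppose that W3 fails. Then there is $\alpha>0$ with $\limsup_n\Pr(\Lambda(a_n)>M)>\alpha$ for all $M$. Using W2, choose $n_1<n_2<\cdots$ with

$$\Pr\big(2^{-l}\Lambda(a_{n_l})/8-\|a_{n_l}\|_\infty/4>l\big)>\alpha.$$

Let $\mathcal C_l$ be the class given by Lemma 4.5 for $l$ and $n_l$, and put $\mathcal C=\bigcup_l\mathcal C_l$. Outside the finite class $\bigcup_{l\le q}\mathcal C_l$, the supremum of $|\mathbb X_m|$ has expectation at most $5\cdot2^{-q}$, uniformly in $m$. So $\mathbb X_m$ is asymptotically tight in $l^\infty(\mathcal C)$, and the countable class $\mathcal C$ is Donsker.

On the other hand, Lemma 4.5 gives $\Pr(\|\hat{\mathbb X}_{n_l}\|_{\mathcal C}>l)\ge\alpha/4$ for every $l$. This contradicts the convergence in law of $\|\hat{\mathbb X}_n\|_{\mathcal C}$. $\square$

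**PROOF OF THEOREM 2.3.** Let $(X_j')$ be an independent copy of the data, with empirical processes $\mathbb X_k'$, and put $Y_j=\delta_{X_j}-\delta_{X_j'}$. Permuting the $Y_j$ or changing their signs amounts to a measure-preserving permutation of coordinates.

(i) The contraction principle [Ledoux and Talagrand (1991), Theorem 4.4] states that, for fixed vectors $y_j$ and scalars $|\beta_j|\le1$,

$$\Pr\Big(\Big\|\sum_j\beta_j\varepsilon_jy_j\Big\|>t\Big)\le2\Pr\Big(\Big\|\sum_j\varepsilon_jy_j\Big\|>t\Big).$$

Let $\alpha$ be as in W4, and fix $a\in\mathbb R^n$ with $\sqrt k|a|_{(k)}>\alpha$. Apply the principle conditionally to $y_j=a_jY_j$. Take $\beta_j=\alpha/(\sqrt k\,a_j)$ at $k$ indices where $|a_j|$ is largest, and $\beta_j=0$ elsewhere. This gives

$$\Pr(\alpha\|\mathbb X_k-\mathbb X_k'\|_\delta>2t)\le2\Pr\Big(\Big\|\sum_ja_jY_j\Big\|_\delta>2t\Big)\le4\Pr\Big(\Big\|\sum_ja_jZ_j\Big\|_\delta>t\Big).$$

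For large $k$, choose $n=n(k)\ge k$ as in W4. Integrating over the event $\{\sqrt k|a_n|_{(k)}>\alpha\}$, we obtain

$$\alpha\Pr(\|\mathbb X_k-\mathbb X_k'\|_\delta>2t/\alpha)\le4\Pr(\|\hat{\mathbb X}_{n(k)}\|_\delta>t).$$

If $\|\mathbb X_k\|_\delta>2t/\alpha+2\delta$, then some pair with $\rho(f,g)<\delta$ has $|\mathbb X_k(f-g)|>2t/\alpha+2\delta$. For that pair, Chebyshev's inequality gives $|\mathbb X_k'(f-g)|\le2\delta$ with conditional probability at least $3/4$. It follows that

$$\limsup_k\Pr(\|\mathbb X_k\|_\delta>2t/\alpha+2\delta)\le\frac{16}{3\alpha}\Pr(c\|G_P\|_\delta\ge t).$$

Since $\mathcal F$ is pre-Gaussian, it is totally bounded for $\rho$, and the right side tends to 0 with $\delta$ for every $t>0$. Hence $\mathcal F$ is Donsker.

(ii) Let $\alpha$ be as in L($b$). For $M>0$ and a sequence $y=(y_j)$ in $l^\infty(\mathcal F)$, put

$$Q(y)=\sup_n\Pr\nolimits_W\Big(\Big\|\sum_{j\le n}a_{nj}y_j\Big\|_{\mathcal F}>M\Big).$$

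For almost every data sequence, the conditional laws of $\|\hat{\mathbb X}_n\|_{\mathcal F}$ converge and hence are tight. Applying this to both sequences shows that $Q(Y)\to0$ almost surely as $M\to\infty$. Fix $M$ with $\Pr(Q(Y)>\alpha/2)\le1/4$.

For each $i\ge i_0$, choose $n(i)\in[i,i/\alpha]$ as in L($b$). Put $t_i=Mb_{n(i)}/\alpha$ and $E_i=\{\|Y_i\|_{\mathcal F}>t_i\}$. Let $Y^{(i)}$ be obtained from $Y$ by changing the sign of every term except the $i$th. For $n=n(i)$,

$$2a_{ni}Y_i=\sum_ja_{nj}Y_j+\sum_ja_{nj}Y_j^{(i)}.$$

On $E_i$ we have $\Pr_W(|a_{ni}|\,\|Y_i\|_{\mathcal F}>M)>\alpha$, and therefore $Q(Y)+Q(Y^{(i)})>\alpha$.

Let $\tau$ be the first $i\ge i_0$ for which $E_i$ occurs. The event $\{\tau=i\}$ is invariant under changes of sign, so

$$\Pr(\tau=i)\le2\Pr(\tau=i,\ Q(Y)>\alpha/2).$$

Summing over $i$ gives $\Pr(\tau<\infty)\le1/2$. The $E_i$ are independent, so $\sum_i\Pr(E_i)<\infty$ by the second Borel–Cantelli lemma.

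By measurability, $F(X_i)=\|Z_i\|_{\mathcal F}<\infty$ almost surely. Thus $\Pr(E_i)\ge P(F>2t_i)P(F\le t_i)$, and the last factor tends to 1. With $q=\lceil1/\alpha\rceil$ we conclude that $\sum_iP(F>2Mb_{qi}/\alpha)<\infty$. The first inequality of (4.9) gives (2.4) for the scale $2Mb/\alpha$, and hence for $b$. $\square$

**PROOF OF THEOREM 2.4.** We first show that W5 implies W4. Suppose that $\Pr(\sqrt n|a_{n1}|>\alpha)>\alpha$. The proportion of indices $j$ with $\sqrt n|a_{nj}|>\alpha$ then has mean greater than $\alpha$, so it exceeds $\alpha/2$ with probability greater than $\alpha/2$. For large $k$, W5 provides such an $n$ with $2k/\alpha\le n\le3k/\alpha^2$. For this $n$,

$$\Pr(\sqrt k|a_n|_{(k)}>\alpha^2/\sqrt3)>\alpha/2,$$

which proves W4.

The "if" assertions now follow from Theorems 2.1 and 2.3. Conversely, either equivalence implies W1–W3 by Theorem 2.2. It remains to assume W1–W3 and to construct counterexamples when W4 or W5 fails. In both, $P$ is uniform on $[0,1]$.

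*Failure of W4.* There are integers $k_1<k_2<\cdots$ such that

$$\Pr(\sqrt{k_l}\,|a_n|_{(k_l)}>4^{-l})\le4^{-l}\qquad\text{for all }n.$$

Put $K_l=4^lk_l$ and $\mathcal F=\{K_l^{-1/2}1_C:l\ge1,\ C\subset[0,1],\ \#C\le K_l\}$. Here $G_P=0$. When the $X_j$ are distinct, the seminorms of $\sum_jw_jZ_j$ depend only on $w$, so $\mathcal F$ is measurable. It is not Donsker, since $\|\mathbb X_{K_l}\|_{\mathcal F}\ge1$ for all $l$.

For distinct $X_j$ we have $\|\hat{\mathbb X}_n\|_{\mathcal F}\le\sup_lT_{nl}$, where

$$T_{nl}=K_l^{-1/2}\sum_{j\le K_l}|a_n|_{(j)}\le2^{-l}\|a_n\|_2+2^l\sqrt{k_l}\,|a_n|_{(k_l)}.$$

For each $q$, it follows that with probability at least $1-4^{-q}$,

$$\sup_lT_{nl}\le\sqrt{K_q}\,\|a_n\|_\infty+2^{-q}(\|a_n\|_2+1).$$

By W1 and W2, $\sup_lT_{nl}\to0$ in probability. This supremum does not involve the data, so the bootstrap is consistent over $\mathcal F$, even almost surely. Thus (2.5) fails.

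*Failure of W5.* For $l\ge2$ there are integers $k_l$ with $k_{l+1}>l^4k_l$ such that

$$\Pr(\sqrt n|a_{n1}|>l^{-4})\le l^{-4}\qquad\text{for all }n\in I_l:=[k_l,l^4k_l].\tag{5.16}$$

Put $t_l=\sqrt{lk_l}$ and $p_l=1/(lt_l^2)=1/(l^2k_l)$. Then $t_{l+1}\ge4t_l$ and $\sum_lp_l<1$. Choose disjoint intervals $A_l$ of length $p_l$, and let $g=\sum_lt_l1_{A_l}$. We have $t^2P(g>t)\to0$ and $Pg^2=\sum_l1/l=\infty$. The class $\mathcal F_g$ of Example 3.4 is therefore measurable and Donsker, with $PF^2=\infty$. We show that the bootstrap is nevertheless consistent almost surely.

Let $\nu_l(n)=\#\{j\le n:X_j\in A_l\}$. Then $\Pr(\nu_l(k_l)>0)\le l^{-2}$. The maximal inequality for the reverse martingale $\nu_l(n)/n$ gives

$$\Pr\Big(\sup_{n\ge l^4k_l}|\nu_l(n)/n-p_l|>p_l\Big)\le\frac1{l^4k_lp_l}=l^{-2}.$$

So almost surely the $X_j$ are distinct and there is $l_0$ such that, for all $l\ge l_0$,

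$$\nu_l(n)\le2np_l\quad(n\notin I_l),\qquad\nu_l(n)\le2l^2\quad(n\in I_l).$$

Fix such data, $\varepsilon>0$, and an integer $q\ge l_0$ with $q^{-3}<\varepsilon$. We bound the conditional probability that $|a_{nj}|g(X_j)>\varepsilon$ for some $j\le n$, according to the interval $A_l$ that contains $X_j$.

The intervals with $l<q$ contribute at most $\Pr(t_q\|a_n\|_\infty>\varepsilon)$, which tends to 0.

There is at most one $l\ge q$ with $n\in I_l$. For it, $t_l\le\sqrt{ln}$, so $|a_{nj}|t_l>\varepsilon$ implies $\sqrt n|a_{nj}|>l^{-4}$. By (5.16), its contribution is at most $2l^2\cdot l^{-4}\le2/q^2$.

For the remaining $l$, restrict to the event $B=\{\|a_n\|_2\le2c\}$, whose probability tends to 1. By exchangeability, their contribution is at most

$$\sum_{l\ge q}2np_l\Pr(B,\ |a_{n1}|t_l>\varepsilon)\le\frac{2n}qE\Big[1_B\sum_lt_l^{-2}1\{|a_{n1}|t_l>\varepsilon\}\Big]\le\frac{4nE[1_Ba_{n1}^2]}{q\varepsilon^2}\le\frac{16c^2}{q\varepsilon^2}.$$

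Letting $n\to\infty$ and then $q\to\infty$ gives $\Pr_W(\|\hat{\mathbb X}_n\|_{\mathcal F_g}>\varepsilon)\to0$. Since $D_n\le E_W(2\wedge\|\hat{\mathbb X}_n\|_{\mathcal F_g})$, the bootstrap is consistent almost surely, and (2.6) fails. $\square$

**PROOF OF COROLLARY 2.1.** Combine Theorem 2.4 with Example 3.1, which is verified below. $\square$

**PROOF OF COROLLARY 2.2.** By Examples 3.2 and 3.3, conditions W1–W4, U($b$) and L($b$) hold for a scale $b_n\asymp n/\sqrt{m_n}$. Part (i) follows from Theorems 2.1 and 2.3 and from (4.9).

If $\sum_nb_n^{-2}<\infty$, then every Donsker class satisfies (2.4) by (4.8), and Theorem 2.1 applies.

If $\sum_nb_n^{-2}=\infty$, choose positive $\gamma_n\downarrow0$ such that $p_n=\gamma_n/b_n^2$ satisfies $p_1\le1$ and $\sum_np_n=\infty$. Let $g=b_n$ on $(p_{n+1},p_n]$ and $g=0$ elsewhere in $[0,1]$. For $b_{n-1}\le t<b_n$ we have $t^2P(g>t)\le\gamma_n$, so $\mathcal F_g$ is measurable and Donsker. But $\sum_nP(g>b_n/2)\ge\sum_np_n=\infty$. By (i) and (4.9), almost sure consistency fails over $\mathcal F_g$. $\square$

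We finish by checking the examples.

**EXAMPLE 3.1** (The weights of Præstgaard and Wellner). Here $\bar W_n=1$. By Lemma 4.7 of Præstgaard and Wellner (1993), (1.2) implies that $n^{-1/2}E\max_jW_{nj}\to0$ and that the $W_{n1}^2$ are uniformly integrable. The first fact gives W2. By Jensen's inequality,

$$E\Lambda(a_n)\le\|W_{n1}-1\|_{2,1}\le1+\|W_{n1}\|_{2,1},$$

which gives W3. By W1 and Fatou's lemma, $\liminf_nE(W_{n1}-1)^2=\liminf_nE\|a_n\|_2^2\ge c^2$. In view of uniform integrability, no subsequence of $W_{n1}-1$ tends to 0 in probability. Hence $\Pr(|W_{n1}-1|>\alpha)>\alpha$ for some $\alpha>0$ and all large $n$. This gives W5, and W4 follows as in the proof of Theorem 2.4.

**EXAMPLE 3.2** (The $m$ out of $n$ bootstrap). We have $\|a_n\|_2^2=1-m/n+2S/m$, where $S$ counts the pairs of draws that select the same index. The $\binom m2$ indicators in $S$ are pairwise independent with mean $1/n$. So $\|a_n\|_2^2$ has mean $1-1/n$ and variance at most $2/n$, which gives W1. Also $\|a_n\|_1\le2\sqrt m$ and $E\|a_n\|_4^4\le1/m+3/n\le4/m$. This proves (3.7).

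Under the hypotheses of Corollary 2.2, $n/m_n\asymp\lambda_n$ for a positive nondecreasing sequence $\lambda_n$. Then $b_n=\sqrt{n\lambda_n}$ is a scale with $b_n\asymp n/\sqrt{m_n}$, and $m_{n+1}/m_n$ is bounded. Lemma 3.1 gives W2–W4, and the bound on $\|a_n\|_1$ gives U($b$). For $n\ge2$, the event $M_{n1}=0$ has probability $(1-1/n)^m\ge1/4$, and on it $|a_{n1}|=\sqrt m/n$. This gives L($b$).

**EXAMPLE 3.3** (Subsampling and the jackknife). Direct calculation shows that

$$\|a_n\|_2=1,\qquad\|a_n\|_1\le2\sqrt m,\qquad\sqrt m/n\le|a_{nj}|\le1/\sqrt m.$$

In particular $\|a_n\|_4^4\le1/m$, and the assertions of Example 3.2 follow as before. The quantity $\Lambda(a_n)$ is nonrandom and equals $\|W_{n1}-\bar W_n\|_{2,1}$, so (1.3) holds when $m_n\to\infty$.

Finally, let $m_n$ be the largest factorial not exceeding $\sqrt n$. Take $k=i!+1$ and any $n\ge k$. If $m_n\ge k$, then $m_n\ge(i+1)!$, and

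$$\sqrt k|a_n|_{(k)}\le\sqrt{k/m_n}\le\sqrt{2/(i+1)}.$$

If $m_n<k$, then $|a_n|_{(k)}=\sqrt{m_n/(n(n-m_n))}$, and

$$\sqrt k|a_n|_{(k)}\le\sqrt{2m_n/n}\le\sqrt2\,k^{-1/4}.$$

Both bounds tend to 0 as $i\to\infty$. So W4 fails, and therefore W5 fails as well.
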